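\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ex}{\mathbb E}
\newcommand{\V}{\mathsf V}
\newcommand{\R}{\mathsf R}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\Gau}{\mathfrak G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{The Exact Price of Smoothed Adversaries, One Class at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Against $\sigma$-smooth adversaries, the oracle-efficient algorithms of \cite{HHSY} lose a factor $\sigma^{-1/4}$ over offline learning for binary classes and $\sigma^{-1/2}$ for real-valued classes. These losses are regarded as computational, because in the worst case over classes of a given dimension an unrestricted learner loses only logarithmic factors. We show that the same two exponents are the exact \emph{statistical} price of a smoothed adversary when each class is compared with itself.

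Fix a class and a known base measure, and compare the minimax regret with the Rademacher complexity of the class under its hardest $\sigma$-smooth distribution. For binary classes the largest possible ratio is $\Theta(\sigma^{-1/4})$, and it is attained at every horizon $T\ge\widetilde\Omega(1/\sigma)$. For real-valued classes it is $\Theta(\sigma^{-1/2})$. Both ratios are tight up to absolute constants. Earlier bounds placed them between $\sqrt{\log(1/\sigma)}$ and $\sigma^{-1}\log T$.
\end{abstract}

\section{Introduction}

A smoothed adversary draws each instance from a distribution whose density is at most $1/\sigma$ with respect to a base measure, and may change this distribution in every round. Such an adversary is known to be hardly more dangerous than an i.i.d.\ source: for VC dimension $d$, the minimax regret is $\sqrt{dT}$ up to logarithmic factors in $T/\sigma$ \cite{HRS}. With a known base measure, powers of $1/\sigma$ enter these dimension-based bounds only when computation is restricted. Haghtalab, Han, Shetty and Yang \cite[Theorems 4.1 and 4.2]{HHSY} give oracle-efficient algorithms with regret $\widetilde O(\sigma^{-1/2}\sqrt{dT})$ for real-valued classes and, by Poissonization, $\widetilde O(\sigma^{-1/4}\sqrt{dT})$ for binary classes.

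There is a second difference between the two kinds of result. The inefficient algorithms use the dimension to build a fine net of the class. The efficient ones use it only to bound Rademacher complexities under \emph{smooth} distributions. This is much less information, since the sets that a class shatters may be ones that no smooth distribution ever produces. It is also the information that an offline learner in the same environment would rely on. We therefore ask
\begin{quote}\centering\emph{
for a given class, how much more regret can a smoothed adversary force than the hardest single smooth distribution, if computation is free?}
\end{quote}

\paragraph{The Two Games.}
Let $\V(\cH)$ be the minimax regret of a class $\cH$ over $T$ rounds against $\sigma$-smooth adversaries. Let $\R(\cH)$ be the largest Rademacher complexity of $\cH$ on $T$ i.i.d.\ points from a $\sigma$-smooth distribution. The latter is exactly the minimax regret when the adversary must announce one smooth distribution and keep it, while still choosing labels adversarially. Also, $O(\R(\cH)/T)$ bounds the excess risk of empirical risk minimization under every smooth marginal. Thus $\V/\R$ measures what the adversary gains from being allowed to move.

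\subsection{Main Results}

We determine the largest value of $\V/\R$ up to absolute constants; see Table~\ref{tab}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
 & Class & Bound & Reference\\\hline
Upper bounds & Binary & $\V\lesssim\sigma^{-1/4}\,\R$ & Theorem~\ref{thm:binary}\\
(every class, & Real-valued & $\V\le4\sigma^{-1/2}\,\R$ & Theorem~\ref{thm:real}\\
every $T$) & Real-valued & $\V\lesssim\sigma^{-1/4}(\R+1)\log^5(eT/\sigma)$ & Theorem~\ref{thm:polylog}\\\hline
Lower bounds & Binary & $\V\gtrsim\sigma^{-1/4}\,\R$, for each $T\ge\sigma^{-1}\lceil\log(e/\sigma)\rceil$ & Theorem~\ref{thm:lowbin}\\
(some class) & Real-valued & $\V\gtrsim\sigma^{-1/2}(\R+1)$, for some $T$ & Theorem~\ref{thm:lowreal}\\\hline
\end{tabular}
\caption{Minimax regret $\V$ against offline complexity $\R$. No bound involves a dimension of the class or the size of the domain.}\label{tab}
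\end{table}

\paragraph{Upper Bounds.}
Our main theorem is that $\V\lesssim\sigma^{-1/4}\R$ for every binary class, base measure and horizon. It assumes nothing about how the Rademacher complexity grows with the sample size, and it has no logarithmic factor or additive term. For real-valued classes, a variant of the Poissonized algorithm of \cite{HHSY} achieves the ratio $4\sigma^{-1/2}$ with two oracle calls per round.

\paragraph{Lower Bounds.}
For $d\ge\log(e/\sigma)$ and $T\ge d/\sigma$ we construct a binary class with $\R\lesssim\sqrt{dT}$ and $\V\gtrsim\sigma^{-1/4}\sqrt{dT}$. Under every smooth distribution it is as easy as a class of VC dimension $d$. Yet a learner that knows the class and has unlimited computation suffers the regret that \cite{HHSY} guarantee for VC dimension $d$ with one oracle call per round. For real-valued classes the ratio reaches $\sigma^{-1/2}$, so the two exponents are separated unconditionally. Our real-valued example has a superpolynomial horizon, and the third row of the table shows that any example with the property in the last row must have one.

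\subsection{Technical Overview}

\paragraph{Finite Classes.}
Poissonization pays for the complexity of the class at two sample sizes, $T/\sqrt\sigma$ and $T\sqrt\sigma$. The exponent $1/4$ results if the complexity grows like a square root between these sizes. In general it may grow linearly or not at all, which leaves the exponent $1/2$. For a finite class $\cF$, a Gaussian comparison restores square-root growth at the cost of adding $\log|\cF|$ to $\R$. We therefore need nets whose entropy is comparable to $\R$ itself.

\paragraph{Entropy from Offline Complexity.}
The nets must have radius about $\sigma\R/T$, whereas Sudakov's inequality stops at $\R/T$. Two lemmas close the gap. An \emph{oversampling lemma} shows that if a large shattered set can be selected from $T/\sigma$ base samples, then a nearly as large one appears in $T$ i.i.d.\ samples from some fixed smooth distribution. A \emph{container lemma} confines a large part of any packing to a region of small measure. Sauer's lemma inside that region then costs $\log(1/\sigma)$ instead of $\log T$. Chaining over intermediate levels of smoothness removes the remaining logarithms.

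\paragraph{Trees of Independent Regions.}
In the lower bounds, hypotheses are paths in a tree and each node owns a region of the domain. A moving adversary follows the path selected by the labels so far. The regions at each level are independent events, so a fixed smooth distribution can favor only a few nodes, by Bessel's inequality.

\subsection{Related Works}

\paragraph{Smoothed Online Learning.}
The model and its description by a constrained sequential Rademacher complexity go back to \cite{RST}. The bounds of \cite{HRS,BDGR} that are logarithmic in $1/\sigma$ use distribution-free dimensions. Qualitative learnability under general families of distributions is characterized in \cite{BSR}, and unknown base measures are treated in \cite{Bla,VBRS}. Our base measure is known.

\paragraph{Comparisons for a Fixed Class.}
The closest results are the relaxation bounds of \cite{HHSY,BDGR}. They control the regret by the Rademacher complexity of about $T\log T/\sigma$ base samples, which gives the ratio $O(\sigma^{-1}\log T)$ up to additive terms. Block et al.\ \cite{BDGR} also note that a comparison with the complexity under the base measure alone must lose a power of $\sigma$. Even a single smooth distribution causes such a loss, by concentrating on a region that the base measure rarely visits. Our benchmark removes this effect. Against it, the best lower bound we know of is $\Omega(\sqrt{\log(1/\sigma)})$, from \cite[Theorem 3.2]{HRS}.

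\paragraph{Sources of the Techniques.}
Theorem~\ref{thm:real} is a streamlined form of the Poissonization argument of \cite{HHSY}. Lemma~\ref{lem:finite}(b) analyzes Gaussian-perturbed exponential weights through Stein's identity, ideas that appear in \cite{ALST,VBRS}. The oversampling lemma uses the entropy-increment argument of correlation rounding \cite{RT,JKR}, and its last step is the coupling of \cite{HRS} in the rejection-sampling form of \cite{BDGR}. The container lemma is in the spirit of \cite{KW}. Related tree constructions appear in work on adaptivity gaps \cite{GNS} and transductive mistake bounds \cite{CHMS}.

\section{Preliminaries}

The domain $\cX$ is finite, of arbitrary size, and the base measure $\mu$ is a probability distribution with full support. Classes are nonempty compact subsets of $[-1,1]^\cX$, and binary classes are subsets of $\{\pm1\}^\cX$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. We write $e_x$ for the coordinate vectors of $\mathbb R^\cX$ and $\eps,\eps_t$ for independent uniform signs. Throughout, $\ell=\log(e/\sigma)$. We often use that $\ell^k\lesssim\sigma^{-1/4}$ for each fixed $k$.

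\subsection{Smoothed Online Learning}

Let $\Delta_\sigma$ be the set of distributions $\nu\le\mu/\sigma$. In round $t\le T$ the adversary selects $\nu_t\in\Delta_\sigma$ based on the history, and $x_t\sim\nu_t$ is revealed. The learner predicts $\hat y_t\in[-1,1]$ while the adversary picks $y_t\in\{\pm1\}$. The loss is $|\hat y_t-y_t|=1-\hat y_ty_t$, twice the error probability of a random sign with mean $\hat y_t$. Let $\V(\cH)$ be the minimax expected regret against $\cH$, and put
\[
\Rad(\cH,x_{1:n})=\Ex_\eps\max_{h\in\cH}\sum_{t\le n}\eps_th(x_t),\qquad
\Rad_n(\cH,\nu)=\Ex_{\nu^n}\Rad(\cH,x_{1:n}),\qquad
\R(\cH)=\max_{\nu\in\Delta_\sigma}\Rad_T(\cH,\nu).
\]
The following identity is standard \cite{Cover,RST}.

\begin{proposition}\label{prop:value}
$\V(\cH)=\sup\Ex\max_{h\in\cH}\sum_{t\le T}\eps_th(x_t)$, where the supremum is over processes in which the law of $x_t$ given $(x_s,\eps_s)_{s<t}$ lies in $\Delta_\sigma$, and $\eps_t$ is a fresh sign.
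\end{proposition}
\begin{proof}
Let $\varphi(u)=\max_h\langle u,h\rangle$, $\Psi_T=\varphi$ and $\Psi_{t-1}(u)=\max_{\nu\in\Delta_\sigma}\Ex_{x\sim\nu,\eps}\Psi_t(u+\eps e_x)$. The supremum equals $\Psi_0(0)$, and random labels force this regret. Conversely, with $u=\sum_{s<t}y_se_{x_s}$, predict $\hat y_t=\frac12[\Psi_t(u+e_{x_t})-\Psi_t(u-e_{x_t})]\in[-1,1]$. Then $\Psi_t(u+ye_{x_t})-y\hat y_t=\Ex_\eps\Psi_t(u+\eps e_{x_t})$ for both labels $y$, and telescoping bounds the expected regret by $\Psi_0(0)$.
\end{proof}

The same proof with $\Delta_\sigma$ replaced by $\{\nu\}$ gives the value $\Rad_T(\cH,\nu)$. Since $\Psi_t$ is convex, the strategy also handles linear losses with $y\in[-1,1]$. By linearization, our upper bounds therefore hold for every convex $G$-Lipschitz loss after multiplication by $G$.

We use Proposition~\ref{prop:value} to define $\V$ for any bounded set of functions. Then $\V$ is monotone, homogeneous, translation invariant, and subadditive under sums of classes. Also $\R(\cH)\le\V(\cH)\le T$. Finally, if $\Psi\ge\varphi$, then
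\begin{equation}\label{eq:potential}
\Ex_{x\sim\nu,\eps}\Psi(u+\eps e_x)\le\Psi(u)+\delta\ \text{ for all $u$ and $\nu\in\Delta_\sigma$}
\quad\Longrightarrow\quad \V(\cH)\le\Psi(0)+T\delta.
\end{equation}

\subsection{Rademacher Averages and Configuration Functions}

The average $\Rad(\cH,\cdot)$ is monotone and subadditive in the sample. We freely use the contraction principle and the symmetrization inequality $\Ex_{\nu^T}\sup_f\sum_tf(x_t)\le T\sup_f\Ex_\nu f+2\Rad_T(\cF,\nu)$. We also need three standard estimates.
\begin{itemize}
\item[(R1)] If $\cF$ is finite, and $|f|\le b$ and $T\Ex_\nu f^2\le w$ for all $f\in\cF$, then $\Rad_T(\cF,\nu)\lesssim\sqrt{w\log|\cF|}+b\log|\cF|$. This follows from Bernstein's inequality.
\item[(R2)] If $u_1,\dots,u_N\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, then $\Ex\max_i\langle\eps,u_i\rangle\gtrsim\min\{a\sqrt{\log N},a^2\}$. This is Sudakov's inequality for signs \cite{Tal}.
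\item[(R3)] If $f$ has values in $\{0,\pm1\}$ and $w=n\Ex_\nu f^2\ge1$, then $\Ex|\sum_{t\le n}\eps_tf(x_t)|\ge\sqrt w/2$ for i.i.d.\ $x_t\sim\nu$. This is H\"older's inequality, since the fourth moment is at most $w+3w^2$.
\end{itemize}

Consider a nonempty family of finite multisets in $\cX$ that is closed under taking sub-multisets. Its \emph{configuration function} $\psi(x_{1:n})$ is the size of the largest member contained in $x_{1:n}$. It is symmetric, monotone and subadditive, and it changes by at most one when a point is replaced. For independent $x_1,\dots,x_n$,
\begin{equation}\label{eq:selfbound}
\log\Ex e^{\psi}\le(e-1)\Ex\psi
\end{equation}
by the self-bounding inequality \cite[Section 3.3 and Theorem 6.12]{BLM}. Our examples are the VC dimension and the fat-shattering dimension of a class on the sample, and, for a family $\cA$ of subsets of $\cX$,
\[
\hit_\cA(x_{1:n})=\max_{A\in\cA}|\{t:x_t\in A\}|.
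\]

\section{Real-Valued Classes and Finite Classes}

We first record what Poissonization gives when nothing is assumed about the class.

\begin{theorem}[Upper Bound for Real-Valued Classes]\label{thm:real}
Every $\cH\subseteq[-1,1]^\cX$ satisfies $\V(\cH)\le4\sigma^{-1/2}\R(\cH)$. This regret is achieved with two evaluations of the offline optimum $\varphi$ per round.
\end{theorem}
\begin{proof}
Let $\Pi$ be the sum of $\mathrm{Poi}(T/\sqrt\sigma)$ independent terms $\eps e_x$ with $x\sim\mu$. Put $\Psi(u)=\Ex\varphi(u+\Pi)\ge\varphi(u)$, and fix a maximizer $h_u$ of $\langle u,\cdot\rangle$ for each $u$. Subadditivity gives, for $\nu\in\Delta_\sigma$ and $N\sim\mathrm{Poi}(w)$,
\[
\Ex\,\Rad_N(\cH,\nu)\le\Ex\lceil N/T\rceil\,\R(\cH)\le(1+w/T)\R(\cH).
\]
In particular $\Psi(0)\le(1+\sigma^{-1/2})\R(\cH)$.

Fix $\nu\in\Delta_\sigma$ and let $w=T\sqrt\sigma$. Since $w\nu\le(T/\sqrt\sigma)\mu$, we can write $\Pi$ as $\sum_{i\le N}\eps_ie_{z_i}$ plus an independent remainder, with $N\sim\mathrm{Poi}(w)$ and i.i.d.\ $z_i\sim\nu$. For a fresh $x\sim\nu$,
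\[
\Ex\Psi(u+\eps e_x)-\Psi(u)\le\Ex\,\eps h_{u+\Pi+\eps e_x}(x)
=\frac1w\Ex\sum_{i\le N}\eps_ih_{u+\Pi}(z_i)\le\Big(\frac1w+\frac1T\Big)\R(\cH).
\]
The equality follows from exchangeability and $k\Pr[N=k]=w\Pr[N=k-1]$. Now \eqref{eq:potential} gives the bound $2(1+\sigma^{-1/2})\R(\cH)$.

To achieve it, draw a fresh $\Pi$ in each round and predict $\frac12[\varphi(u+\Pi+e_{x_t})-\varphi(u+\Pi-e_{x_t})]$. The loss is linear, so the telescoping in Proposition~\ref{prop:value} applies to $\Psi$ in expectation.
\end{proof}

The exponent improves for a finite class whose entropy is at most its offline complexity. For a standard Gaussian vector $\xi\in\mathbb R^\cX$, define
\[
\Gau(\cF,\nu)=\Ex\max_{f\in\cF}\sum_x\sqrt{T\nu(x)}\,\xi_xf(x).
\]

\begin{lemma}[Finite Classes]\label{lem:finite}
Let $\cF\subseteq[-1,1]^\cX$ be finite, with $\log|\cF|\le M$.
\begin{itemize}
\item[(a)] $\Gau(\cF,\nu)\le2(\Rad_T(\cF,\nu)+M)$ for every distribution $\nu$.
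\item[(b)] $\V(\cF)\le M+3\sigma^{-1/4}\sqrt{\Gau(\cF,\mu)(\R(\cF)+M)}\lesssim\sigma^{-1/4}(\R(\cF)+M)$.
\item[(c)] $\V(\cF)\lesssim M+\sqrt{Mw}$, where $w=T\max_{f\in\cF,\nu\in\Delta_\sigma}\Ex_\nu f^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Phi(u)=\log\sum_fe^{\langle u,f\rangle}$, so that $\max_f\langle u,f\rangle\le\Phi(u)\le\max_f\langle u,f\rangle+M$. Write $\Ex_u$ for expectation over independent $f,f'$ with probabilities proportional to $e^{\langle u,\cdot\rangle}$. Let $\bar f_u=\Ex_uf$, and let $v_u(x)\le1$ be the variance of $f(x)$. We have
\[
\Ex_\eps\Phi(u+\eps e_x)-\Phi(u)=\tfrac12\log\Ex_u\cosh(f(x)-f'(x)).
\]
Since $1+z^2/2\le\cosh z\le1+z^2$ on $[-2,2]$,
\begin{equation}\label{eq:increment}
v_u(x)/4\le\Ex_\eps\Phi(u+\eps e_x)-\Phi(u)\le v_u(x).
\end{equation}

(a) Let $Z_x=\frac12\sqrt{\nu(x)}\,\xi_x$. By Jensen's inequality and $e^z\le1+2z$ on $[0,\frac12]$,
\[
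\Ex\Phi(u+Z)-\Phi(u)=\Ex\log\Ex_ue^{\langle Z,f-\bar f_u\rangle}
\le\log\Ex_u\exp\big(\Ex_\nu(f-\bar f_u)^2/8\big)\le\Ex_\nu v_u/4.
\]
Thus, at every $u$, adding $Z$ raises the expectation of $\Phi$ by no more than adding $\eps e_x$ with $x\sim\nu$. Replacing $T$ independent copies of $Z$ one at a time gives $\Ex\Phi(\sqrt TZ)\le\Ex\Phi(\sum_t\eps_te_{x_t})$, which proves (a).

(b) For $a>0$, let $Z_x=a\sqrt{T\mu(x)}\,\xi_x$ and $\Psi(u)=\Ex\Phi(u+Z)\ge\Phi(u)$. Gaussian integration by parts gives $\Ex\,\xi_x\bar f_{u+Z}(x)=a\sqrt{T\mu(x)}\,\Ex v_{u+Z}(x)$. For $\nu\in\Delta_\sigma$ we have $\nu\le\sqrt{\nu\mu/\sigma}$, so
\[
\sum_x\nu(x)\Ex v_{u+Z}(x)\le\frac1{aT\sqrt\sigma}\,\Ex\sum_x\sqrt{T\nu(x)}\,\xi_x\bar f_{u+Z}(x)\le\frac{\Gau(\cF,\nu)}{aT\sqrt\sigma}.
\]
By \eqref{eq:potential}, \eqref{eq:increment} and (a), $\V(\cF)\le M+a\Gau(\cF,\mu)+2(\R(\cF)+M)/(a\sqrt\sigma)$. Optimizing $a$ gives the first bound, and (a) gives the second.

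(c) Applying \eqref{eq:potential} and \eqref{eq:increment} to $\eta\cF$ gives $\eta\V(\cF)\le M+\eta^2w$ for all $\eta\in(0,1]$. Optimize $\eta$.
\end{proof}

\section{The Optimal Bound for Binary Classification}

\begin{theorem}[Upper Bound for Binary Classes]\label{thm:binary}
For every $\cH\subseteq\{\pm1\}^\cX$ and all $\mu$, $\sigma$ and $T$,
\[
\V(\cH)\lesssim\min\big\{\sigma^{-1/4},\ \ell^5\,T^{1/4}\big\}\cdot\R(\cH).
\]
\end{theorem}

The proof reduces to Lemma~\ref{lem:finite} through three lemmas. The first says that, for a configuration function, selecting points from a large pool is little better than sampling from one smooth distribution.

\begin{lemma}[Oversampling]\label{lem:over}
Let $K\ge1$, and let $\psi$ be a configuration function with $\Ex_{\nu^T}\psi\le\rho$ for all $\nu\in\Delta_{1/K}$.
\begin{itemize}
\item[(a)] For $n=\lceil KT\rceil$, we have $\Ex_{\mu^n}\min\{\psi,T\}\lesssim\rho\log^2(eK)$.
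\item[(b)] Every adaptive $(1/K)$-smooth sequence satisfies $\Ex\psi(x_{1:T})\lesssim\rho\log^2(eK)$.
\end{itemize}
\end{lemma}

The second says that a family of sets, none of which a random sample hits often, has a large subfamily lying almost entirely in one small region.

\begin{lemma}[Containers]\label{lem:container}
Let $\cA$ be a nonempty family of subsets of $\cX$ with $\Ex_{\mu^T}\hit_\cA\le\rho$, where $1\le\rho\le T/4$. For each $\theta\in(0,1]$ there are $\cB\subseteq\cA$ and $B\subseteq\cX$ such that
\[
|\cB|\ge\tfrac12(\theta/32)^{4\rho}|\cA|,\qquad\mu(B)\le\frac{128\rho}{\theta T},\qquad\mu(A\setminus B)\le\frac{2\theta\rho}T\quad\text{for all }A\in\cB.
\]
\end{lemma}

Together they bound the metric entropy well below the radius reached by (R2). Call a subset of $\cH$ \emph{$p$-separated} if $\mu(h\ne h')>p$ for all of its distinct members $h,h'$.

\begin{lemma}[Offline Complexity $\Rightarrow$ Entropy]\label{lem:entropy}
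There are absolute constants $C_0,C$ with the following property. Let $\cH$ be binary, and suppose that $R=\R(\cH)\ge\frac12$ and $T\ge C_0R\ell^2$. Let $1\le K\le1/\sigma$, $\lambda=\log(eK)$ and $p=CR\lambda^3/(KT)$. Then every $p$-separated $\mathcal P\subseteq\cH$ has $\log|\mathcal P|\lesssim R\lambda^3$.
\end{lemma}

\subsection{Replacing Selection by Sampling: Proof of Lemma~\ref{lem:over}}

If $K<e^2$, part (a) follows from subadditivity. Otherwise put $\beta=\log K$ and define the exchangeable distribution
\[
Q(x_{1:T})=Z^{-1}e^{\beta\psi(x_{1:T})}\mu^T(x_{1:T}),\qquad Z=\Ex_{\mu^T}e^{\beta\psi}\ge1.
\]
Let $k=\Ex_Q\psi$. Since $\KL(Q\|\mu^T)+\log Z=\beta k$, both terms are at most $\beta k$.

\paragraph{An upper bound on $Z$.}
For $0\le j<T$, let $\nu_j$ be the law under $Q$ of $x_{j+1}$ given $x_{1:j}$. Replacing a point changes $\psi$ by at most one, so the law of a coordinate given all the others is at most $K\mu$. Averaging shows that $\nu_j\in\Delta_{1/K}$.

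Put $D_j=\Ex_Q\KL(\nu_j\|\mu)$. For $a\le j$, exchangeability gives $\Ex_Q[\nu_j\mid x_{1:a}]=\nu_a$, and hence
\[
\Ex_Q\KL(\nu_j\|\nu_a)=D_j-D_a.
\]
So $D_j$ is nondecreasing, and $\sum_{j<T}D_j\le\beta k$ by the chain rule.

Let $r=\lceil8\beta\rceil$. We claim that $k\le16r\rho$. If $T<2r$, then $k\le T\,\Ex_{x\sim\nu_0}\psi(x)\le2r\rho$. Otherwise let $m=\lfloor T/(2r)\rfloor\ge T/(4r)$. As $rm\le T/2$, we have $D_{rm}\le2\beta k/T$. Thus some $a\in\{0,m,\dots,(r-1)m\}$ satisfies $D_{a+m}-D_a\le2\beta k/(Tr)$. Let $Q_a$ be the law of the block $x_{a+1:a+m}$ given $x_{1:a}$. Then
\[
\Ex_Q\KL(Q_a\|\nu_a^m)=\sum_{j=a}^{a+m-1}(D_j-D_a)\le\frac{\beta k}{r^2}\le\frac k{8r}.
\]
The whole sequence splits into $4r$ pieces of length at most $m$, so the block has expected $\psi$ at least $k/(4r)$. The variational formula for relative entropy and \eqref{eq:selfbound} now give
\[
\frac k{4r}\le\Ex_Q\psi(x_{a+1:a+m})\le\Ex_Q\big[\KL(Q_a\|\nu_a^m)+\log\Ex_{\nu_a^m}e^\psi\big]\le\frac k{8r}+2\rho.
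\]
This proves the claim. Consequently $\log Z\le\beta k\lesssim\rho\beta^2$.

\paragraph{A lower bound on $Z$.}
Let $J=\lfloor K/e^2\rfloor$, and draw a pool of $JT$ points from $\mu$. It contains a configuration of size $\kappa=\min\{\psi(\text{pool}),T\}$. A uniformly random set of $T$ positions contains this configuration with probability $\binom T\kappa/\binom{JT}\kappa\ge(eJ)^{-\kappa}$. Unconditionally, the points in these positions have law $\mu^T$. Therefore
\[
Z\ge\Ex\big(K/(eJ)\big)^\kappa\ge\Ex e^\kappa\ge e^{\Ex\kappa}.
\]
So $\Ex\kappa\lesssim\rho\beta^2$. Since $n\le30JT$ and $\min\{\psi,T\}$ is subadditive, (a) follows.

\paragraph{Adaptive sequences.}
Generate $x_{1:T}$ from an i.i.d.\ stream with law $\mu$ by rejection sampling. When the current distribution is $\nu$, accept a stream point $z$ with probability $\nu(z)/(K\mu(z))$. The number $N$ of stream points used has mean $KT$. Cut the stream into consecutive pools of $n$ points. Then
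\[
\psi(x_{1:T})\le\sum_{j\ge1}\one\{N>(j-1)n\}\min\{\psi(\text{pool }j),T\}.
\]
The $j$th indicator is independent of pool $j$, and the sum of the indicators has mean $\Ex\lceil N/n\rceil\le2$. Thus (b) follows from (a). \qed

\subsection{Localizing a Family of Sets: Proof of Lemma~\ref{lem:container}}

Every $A\in\cA$ has $\mu(A)\le\rho/T$. For a nonempty $\cB\subseteq\cA$, let $B(\cB)$ be the set of points that belong to more than a fraction $\theta/128$ of its members. Markov's inequality gives $\mu(B(\cB))\le128\rho/(\theta T)$. Call $\cB$ \emph{spread} if the average of $\mu(A\setminus B(\cB))$ over $A\in\cB$ exceeds $\theta\rho/T$.

Let $r=\lceil3\rho\rceil\le4\rho$ and $m=\lfloor T/r\rfloor\ge T/(8\rho)$. Suppose that $\cB$ is spread, and draw a batch of $m$ points from $\mu$. Let $Y$ be the fraction of $A\in\cB$ for which the batch meets $A\setminus B(\cB)$. Since $m\mu(A)\le1$, each such event has probability at least $m\mu(A\setminus B(\cB))/2$. Hence $\Ex Y\ge\theta/16$.

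Deleting the $i$th point lowers $Y$ by some $\delta_i\in[0,\theta/128]$, and $\sum_i\delta_i\le Y$. The Efron--Stein inequality gives
\[
\operatorname{Var}Y\le\Ex\sum_i\delta_i^2\le\frac\theta{128}\Ex Y\le\frac{(\Ex Y)^2}8.
\]
By Chebyshev's inequality, $Y\ge\theta/32$ with probability at least $1/2$. Call this event a success.

Suppose that every subfamily of size at least $(\theta/32)^r|\cA|$ were spread. Start from $\cA$ and process $r$ independent batches. After each success, keep only the members that the batch meets. The current family is always spread, so the expected number of successes is at least $r/2>\rho$. A member of the final family is hit at least once per success, and at most $T$ points have been drawn. This contradicts $\Ex\,\hit_\cA\le\rho$.

So some subfamily $\cB'$ of at least that size is not spread. Take $B=B(\cB')$. By Markov's inequality, at least half of the members of $\cB'$ satisfy $\mu(A\setminus B)\le2\theta\rho/T$, and these form $\cB$. \qed

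\subsection{Bounding the Entropy: Proof of Lemma~\ref{lem:entropy}}

\paragraph{Passing to a small ball.}
For a large absolute constant $a$, every $(aR/T)$-separated set has at most $e^{aR}$ members. Otherwise, take $\lceil e^{aR/32}\rceil$ of them and draw $T$ points from $\mu$. A given pair disagrees on fewer than $aR/2$ points with probability at most $e^{-aR/8}$. With probability at least $1-2e^{-aR/16}\ge1/2$, no pair does. Then (R2) gives $R\gtrsim aR$, which is false for large $a$.

A maximal separated set is a net. So some $h_0\in\cH$ is within distance $aR/T$ of at least $e^{-aR}|\mathcal P|$ members of $\mathcal P$. Let $\cA$ consist of the sets $\{h\ne h_0\}$ for these members $h$. Their indicators are $(1-hh_0)/2$, so symmetrization gives $\Ex_{\mu^T}\hit_\cA\le\rho:=(a+1)R$. We have $1\le\rho\le T/4$ when $C_0$ is large.

\paragraph{Passing to a small region.}
Apply Lemma~\ref{lem:container} with $\theta=1/K$. For large $C$, it yields $\mathcal P'\subseteq\mathcal P$ and $B\subseteq\cX$ with
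\[
\log|\mathcal P|\le\log|\mathcal P'|+O(R\lambda),\qquad\mu(B)\lesssim KR/T,\qquad\mu(\{h\ne h_0\}\setminus B)\le p/4\quad(h\in\mathcal P').
\]
Distinct members of $\mathcal P'$ thus disagree on a subset of $B$ of measure more than $p/2$.

\paragraph{Counting inside the region.}
The VC dimension of $\cH$ on a sample is at most the Rademacher average of $\cH$ on that sample. Its mean under $\nu^T$ is therefore at most $R$ for all $\nu\in\Delta_{1/K}\subseteq\Delta_\sigma$.

Draw $n=\lceil KT\rceil$ points from $\mu$. By Lemma~\ref{lem:over}(a) and Markov's inequality, there is an absolute constant $C_1$, independent of $C$ and $C_0$, such that the following both hold with probability at least $1/2$:
\begin{itemize}
\item the VC dimension of $\cH$ on the sample is at most $k=C_1R\lambda^2$;
\item at most $C_1K^2R$ sample points lie in $B$.
\end{itemize}
Here we choose $C_0>C_1$, so that $k<T$ and the truncation at $T$ in Lemma~\ref{lem:over} is immaterial. On this event, Sauer's lemma bounds the number of labelings of the sample points in $B$ by $(e(1+K^2))^k\le N_0:=e^{3k\lambda}$.

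If $|\mathcal P'|>N_0$, fix $\lfloor N_0\rfloor+1$ of its members before sampling. Two of them agree on all sample points in $B$ with probability at most $2N_0^2e^{-np/2}$. Since $np\ge CR\lambda^3$, this is less than $1/2$ for large $C$, a contradiction. Hence $\log|\mathcal P'|\le3C_1R\lambda^3$. \qed

\subsection{Completing the Proof of Theorem~\ref{thm:binary}}

Write $R=\R(\cH)$. Suppose first that $R<1/2$. Let $D$ be the set of points on which $\cH$ is not unanimous, and let $q=\max_{\nu\in\Delta_\sigma}\nu(D)$. Rounds outside $D$ contribute zero mean in Proposition~\ref{prop:value}, so $\V(\cH)\le Tq$. On the other hand, $R\ge1-(1-q)^T\ge\frac12\min\{1,Tq\}$. Thus $\V(\cH)\le2R$. Next, if $T<C_0R\ell^2$, the bound $\V(\cH)\le T$ suffices. We may therefore assume the hypotheses of Lemma~\ref{lem:entropy}.

Let $I=\lfloor\log_2(1/\sigma)\rfloor$. For $0\le i\le I$, apply the lemma with $K=2^i$ to a maximal separated set $\cH_i$. We obtain maps $\pi_i:\cH\to\cH_i\subseteq\cH$ with
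\[
\mu(h\ne\pi_ih)\lesssim\frac{R(i+1)^3}{2^iT},\qquad\log|\cH_i|\lesssim R(i+1)^3.
\]

\paragraph{The remainder.}
Let $\cA=\{\{h\ne\pi_Ih\}:h\in\cH\}$. For $\nu\in\Delta_\sigma$, each $A\in\cA$ has $T\nu(A)\lesssim R\ell^3$. The indicators $|h-\pi_Ih|/2$ have Rademacher complexity at most $R$, by contraction. So symmetrization gives $\Ex_{\nu^T}\hit_\cA\lesssim R\ell^3$. Since $\sum_t\eps_t(h-\pi_Ih)(x_t)\le2\,\hit_\cA(x_{1:T})$, Lemma~\ref{lem:over}(b) yields
\begin{equation}\label{eq:remainder}
\V(\{h-\pi_Ih:h\in\cH\})\lesssim R\ell^5.
\end{equation}

\paragraph{The chain.}
Lemma~\ref{lem:finite}(b) gives $\V(\cH_0)\lesssim\sigma^{-1/4}R$. For $1\le i\le I$, let $\cF_i=\{(\pi_ih-\pi_{i-1}h)/2:h\in\cH\}$. Then $\R(\cF_i)\le R$ and $\log|\cF_i|\lesssim R(i+1)^3$. Each $f\in\cF_i$ has $T\Ex_\mu f^2\lesssim R(i+1)^32^{-i}$, so the Gaussian maximal inequality gives $\Gau(\cF_i,\mu)\lesssim R(i+1)^32^{-i/2}$. By Lemma~\ref{lem:finite}(b) and $2^i\le1/\sigma$,
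\[
\V(\cF_i)\lesssim R(i+1)^3\big(1+\sigma^{-1/4}2^{-i/4}\big)\lesssim\sigma^{-1/4}R\,(i+1)^32^{-i/4}.
\]
These bounds are summable in $i$. Together with \eqref{eq:remainder}, they give
\[
\V(\cH)\le\V(\cH_0)+2\sum_{i=1}^I\V(\cF_i)+O(R\ell^5)\lesssim\sigma^{-1/4}R.
\]

\paragraph{Short horizons.}
Fix $h_0\in\cH$ and apply Lemma~\ref{lem:finite}(c) to $\cF=(\cH_I-h_0)/2$. For $f=(h-h_0)/2$, we have $\Ex|\sum_t\eps_tf(x_t)|=\Rad_T(\{h,h_0\},\nu)\le R$. By (R3) and $R\ge1/2$, it follows that $w\le\min\{4R^2,T\}\le2R\sqrt T$. Hence $\V(\cH_I)\lesssim R\ell^3+R\ell^{3/2}T^{1/4}$. Adding \eqref{eq:remainder} completes the proof. \qed

\section{Discussion, Additional Results, and Open Problems}

\paragraph{Statistical Lower Bounds.}
Neither exponent can be improved. The following two results hold for learners with unlimited computation, and are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound for Binary Classes]\label{thm:lowbin}
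Let $\sigma\le1/4$, let $d\ge\ell$ be an integer, and let $T\ge4d$. There is a binary class on a finite domain with uniform base measure such that
\[
\R(\cH)\lesssim\sqrt{dT}\qquad\text{and}\qquad\V(\cH)\gtrsim\min\{1/\sigma,\ T/d\}^{1/4}\sqrt{dT}.
\]
\end{theorem}

\begin{theorem}[Lower Bound for Real-Valued Classes]\label{thm:lowreal}
Let $\sigma\le1/4$, $L=\lfloor\sigma^{-1/2}\rfloor$ and $T=L^{2L+1}$. There is a real-valued class on a finite domain with uniform base measure such that $\R(\cH)\lesssim1$ and $\V(\cH)\gtrsim\sigma^{-1/2}$.
\end{theorem}

Take $d=\lceil\ell\rceil$ in Theorem~\ref{thm:lowbin} and compare with Theorem~\ref{thm:binary}. The worst binary ratio is $\Theta(\sigma^{-1/4})$ for all $T\ge\lceil\ell\rceil/\sigma$. At every horizon it equals $\min\{T,1/\sigma\}^{1/4}$ up to powers of $\ell$.

\paragraph{The Role of the Horizon.}
Theorem~\ref{thm:lowreal} uses functions with many different magnitudes, and so needs a long horizon. This is unavoidable, as we prove in Appendix~\ref{app:polylog}.

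\begin{theorem}[Real-Valued Classes at Moderate Horizons]\label{thm:polylog}
Every $\cH\subseteq[-1,1]^\cX$ satisfies $\V(\cH)\lesssim\sigma^{-1/4}(\R(\cH)+1)\log^5(eT/\sigma)$.
\end{theorem}

For real-valued classes, Theorem~\ref{thm:real} attains the optimal horizon-free ratio with two oracle calls per round. Our proof for binary classes uses nets, and does not give an efficient algorithm.

\paragraph{Open Question.}
\emph{Can an oracle-efficient learner achieve regret $O(\sigma^{-1/4})\,\R(\cH)$ for every binary class?}

\appendix

\section{Proof of Lower Bounds (Theorems~\ref{thm:lowbin} and~\ref{thm:lowreal})}\label{app:lower}

\subsection{A Tree of Independent Regions}

Both examples come from one construction. Its parameters are positive integers $L,b$ and, for each level $j\in[L]$, integers $m_j\ge1$, $q_j\ge2$ and a magnitude $\gamma_j\le1$.

A \emph{path} is a sequence $s=(s_1,\dots,s_L)$ with $s_j\in\{0,1,\dots,b\}^{m_j}$. The \emph{nodes} at level $j$ are the prefixes $s_{<j}$, and they form a set $\mathcal T_j$. The domain is the disjoint union of the sets
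\[
\cX_j=[m_j]\times[b]\times[q_j]^{\mathcal T_j}.
\]
The measure $\mu$ gives each $\cX_j$ mass $1/L$ and is uniform within it. All masses are rational, so splitting points into copies makes $\mu$ uniform without changing $\V$ or $\R$.

A point $(i,c,\omega)\in\cX_j$ has \emph{column} $i$ and \emph{cell} $c$. A node $v\in\mathcal T_j$ owns the region $A_v=\{(i,c,\omega)\in\cX_j:\omega(v)=1\}$, which has measure $1/(Lq_j)$. Each path defines a function by
\[
f_s(i,c,\omega)=\gamma_j\,\one\{\omega(s_{<j})=1\}\,\one\{s_{j,i}=c\}\qquad\text{on }\cX_j.
\]
Let $\cF$ be the set of these functions. Given $\nu\in\Delta_\sigma$, put $\alpha_j=\nu(\cX_j)+1/L$, so that $\sum_j\alpha_j=2$. Call $v\in\mathcal T_j$ \emph{heavy} if $\nu(A_v)>\alpha_j/q_j$, and \emph{light} otherwise.

\begin{lemma}[Few Heavy Nodes]\label{lem:heavy}
For every $\nu\in\Delta_\sigma$, at most $L\max_jq_j/\sigma$ nodes are heavy.
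\end{lemma}
\begin{proof}
For $v\in\mathcal T_j$, let $g_v=\one_{A_v}-\one_{\cX_j}/q_j$. These functions are orthogonal in $L_2(\mu)$, and $\|g_v\|^2\le1/(Lq_j)$. A heavy node has $\langle d\nu/d\mu,g_v\rangle>1/(Lq_j)$. It therefore contributes more than $1/(Lq_j)$ to Bessel's inequality for $d\nu/d\mu$, whose squared norm is at most $1/\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowbin}}

Take $L=\lfloor\min\{1/\sigma,T/d\}^{1/2}\rfloor\ge2$, $b=1$, $m_j=d$, $q_j=L$ and $\gamma_j=1$. The class $\cH=2\cF-1$ is binary, and it suffices to prove the bounds for $\cF$.

\paragraph{Offline complexity.}
Fix $\nu\in\Delta_\sigma$. For each path, let $j$ be the last level at which $s_{<j}$ is heavy, with $j=0$ if there is none. Split $f_s$ into its \emph{head}, on levels at most $j$, and its \emph{tail}, on later levels.

A nonzero head is determined by a heavy node and one move $s_j$. By Lemma~\ref{lem:heavy} there are at most $1+\sigma^{-2}2^d=e^{O(d)}$ heads. By (R1), their Rademacher complexity is $O(\sqrt{dT})$.

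A tail is supported on light regions, one per level, of total $\nu$-measure at most $2/L$. There are at most $2^{dL}$ tails. By (R1), their complexity is $O(\sqrt{(T/L)\,dL}+dL)$. This is $O(\sqrt{dT})$ because $dL^2\le T$. Hence $\R(\cF)\lesssim\sqrt{dT}$.

\paragraph{Regret.}
We use Proposition~\ref{prop:value} with $L$ stages of $n=\lfloor T/L\rfloor\ge d$ rounds each. In stage $j$ the prefix $v=s_{<j}$ is already determined, and we sample from $\mu$ conditioned on $A_v$. This is allowed because $\mu(A_v)=L^{-2}\ge\sigma$.

Let $W_{j,i}$ be the sum of the signs of the points that fall in column $i$ during stage $j$, and set $s_{j,i}=\one\{W_{j,i}>0\}$. Any leftover rounds contribute zero mean to the resulting $f_s$. By symmetry and (R3),
\[
\V(\cF)\ge\sum_{j,i}\Ex\max\{W_{j,i},0\}\ge\frac{Ld}4\sqrt{\frac nd}\gtrsim\sqrt{LdT},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:lowreal}}

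Take $b=L^2$, $m_j=L^{2j}$, $q_j=T/m_j$, $\gamma_j=1/m_j$ and $\cH=\cF$. Note that $L^2\le1/\sigma\le4L^2$, $b+1\le L^3$ and $\sum_{i\le j}m_i\le2m_j$.

\paragraph{Offline complexity.}
Fix $\nu\in\Delta_\sigma$. The support of $f_s$ in $\cX_j$ has $\mu$-measure at most $1/(Lq_jb)$. It thus receives at most $4m_j/L$ of the $T$ sample points in expectation. Split $f_s$ into its parts before, at, and after the level of its last heavy node. If there is no heavy node, all of $f_s$ belongs to the third part. We show that each of the three resulting classes has Rademacher complexity $O(1)$.

The first part is zero or is determined by a heavy node. By Lemma~\ref{lem:heavy}, it takes at most $1+4L^3T=e^{O(m_1)}$ values. It is bounded by $1/m_1$ and satisfies $T\Ex_\nu f^2\le\sum_j4/(Lm_j)\le4/m_1$. So (R1) gives $O(1)$.

For the second part we bound every sign by one. At level $j$ there are at most $L^{6m_j}$ possible supports. The number $N$ of sample points in any one of them satisfies $\Ex L^N\le e^{4m_j}\le L^{6m_j}$. So the largest value of $\gamma_jN$ at level $j$ exceeds $12+z$ with probability at most $L^{-zm_j}$. Summing over $j$ and integrating over $z\ge0$ bounds the expected maximum over all levels by $12+\sum_j1/(m_j\log L)\le13$.

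For the third part, let $N_v$ count the sample points in $A_v$. A light $v\in\mathcal T_j$ has $\Ex N_v\le\alpha_jm_j$, and hence $\log\Ex e^{N_v}\le2\alpha_jm_j$. Also $\log|\mathcal T_j|\le6m_j(\log L)/L^2$. The complexity of the third part is therefore at most
\[
\sum_j\gamma_j\,\Ex\max_{v\in\mathcal T_j\text{ light}}N_v\le\sum_j\Big(\frac{6\log L}{L^2}+2\alpha_j\Big)=O(1),
\]
where an empty maximum is zero.

\paragraph{Regret.}
Use $L$ stages of $T/L$ rounds. In stage $j$, with $v=s_{<j}$, put density $L^2$ on $A_v$. This uses mass $Lm_j/T\le1$. Spread the remaining mass over the complement in proportion to $\mu$. The resulting distribution lies in $\Delta_\sigma$.

Each column of $A_v$ is hit with probability $L/T$ per round, and so with probability at least $1-1/e$ during the stage. If the first hit in column $i$ has sign $+1$, let $s_{j,i}$ be its cell. In all other cases let $s_{j,i}=0$. Only the signs of these first hits influence $s$ and the later points, so all other signs contribute zero mean to $\sum_t\eps_tf_s(x_t)$. Thus
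\[
\V(\cF)\ge\sum_j\gamma_jm_j\,\frac{1-1/e}2\gtrsim L\gtrsim\sigma^{-1/2},
\]
as required. \qed

\section{Proof of Theorem~\ref{thm:polylog}}\label{app:polylog}

Points $z_1,\dots,z_k$ are \emph{$\gamma$-shattered} if there are levels $a_i$ such that, for every sign pattern $\eps$, some $h\in\cH$ has $\eps_i(h(z_i)-a_i)\ge\gamma$ for all $i$. The size $\psi_\gamma$ of the largest $\gamma$-shattered subset of a sample is a configuration function, and $\gamma\psi_\gamma\le\Rad(\cH,\cdot)$. We use the following bound of \cite{ABCH}. If $\gamma\le1$ and $\psi_\gamma\le k$ on $n$ points, then any set of hypotheses with pairwise sup-distance greater than $8\gamma$ on these points has log-size $O((k+1)\log^2(en/\gamma))$.

Put $R=\R(\cH)+1$, $\Lambda=\log(eT/\sigma)$, $n=\lceil T/\sigma\rceil$ and $\gamma_j=2^{-j}$. For a large absolute constant $C_2$, let $J$ be the largest nonnegative integer with $\gamma_J\ge C_2R\ell^2/T$. If there is none, the bound $\V(\cH)\le T$ suffices. Note that $\gamma_J\ge1/T$ and $J\lesssim\Lambda$.

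\paragraph{Nets.}
Fix $0\le j\le J$. By Lemma~\ref{lem:over}(a), a sample from $\mu^n$ has $\psi_{\gamma_j}\lesssim R\ell^2/\gamma_j$ with probability at least $1/2$. The choice of $C_2$ makes the truncation at $T$ immaterial. On this event the bound of \cite{ABCH} is at most $M_j:=C_3R\Lambda^4/\gamma_j$, for an absolute constant $C_3\ge1$.

Let $\cH_j\subseteq\cH$ be maximal subject to $\mu(|h-h'|>8\gamma_j)>4M_j/n$ for all distinct members. Then $\log|\cH_j|\le M_j$. Indeed, any $\lfloor e^{M_j}\rfloor+1$ such hypotheses would be pairwise more than $8\gamma_j$ apart on the sample with probability at least $1-2e^{-2M_j}>1/2$. By maximality, each $h$ has some $\pi_jh\in\cH_j$ with
\[
\mu(|h-\pi_jh|>8\gamma_j)\le4M_j/n.
\]

\paragraph{Exceptional points.}
Let $E_j(h)=\{|h-\pi_jh|>9\gamma_j\}$ and $\cA_j=\{E_j(h):h\in\cH\}$. The indicator of $E_j(h)$ is dominated by a $[0,1]$-valued, $(1/\gamma_j)$-Lipschitz function of $h-\pi_jh$ that vanishes on $[-8\gamma_j,8\gamma_j]$. For $\nu\in\Delta_\sigma$, symmetrization and contraction give $\Ex_{\nu^T}\hit_{\cA_j}\le4M_j+4R/\gamma_j\lesssim M_j$. By Lemma~\ref{lem:over}(b), every adaptive $\sigma$-smooth sequence has $\Ex\,\hit_{\cA_j}\lesssim M_j\ell^2$.

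\paragraph{The chain.}
For $j\ge1$, let $g_j(h)$ be $\pi_jh-\pi_{j-1}h$ clipped to $[-27\gamma_j,27\gamma_j]$. At a point $x$, no clipping occurs before the first index $j$ with $x\in E_j(h)$. From that index on, the clipped terms have total magnitude at most $54\gamma_j$. Hence, pointwise,
\[
\Big|h-\pi_0h-\sum_{j=1}^Jg_j(h)\Big|\le9\gamma_J+72\sum_{j=0}^J\gamma_j\one_{E_j(h)}.
\]
The class of these remainders therefore has value $O(\gamma_JT+\sum_j\gamma_jM_j\ell^2)=O(R\Lambda^5\ell^2)$.

The class $\{g_j(h):h\in\cH\}$ has log-size at most $2M_j$, and offline complexity at most $2R$ by contraction. Dividing it by $27\gamma_j$ and applying Lemma~\ref{lem:finite}(b) bounds its value by $O(\sigma^{-1/4}(R+\gamma_jM_j))=O(\sigma^{-1/4}R\Lambda^4)$. The same bound holds for $\cH_0$. Summing over the $O(\Lambda)$ levels and using $\ell^2\lesssim\sigma^{-1/4}$ proves the theorem. \qed

\end{document}
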